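\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bErr}{\bar{\mathcal{E}}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\Oh}{\mathcal{O}}

\title{How far can $n=1$ Bayesian confidence intervals be improved?\\
A sharp bound for asymptotically valid priors\\ of smallest width exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerard (2026) found a prior whose equal tailed $(1-\alpha)100\%$ credible interval for a location parameter, computed from one observation of unknown scale, has worst-case error $\alpha+\Oh(\alpha^2)$. We ask how much other priors can improve on this. Fix a sample size $n\geq1$ and a symmetric unimodal location-scale family, under regularity conditions that admit the normal for every $n$ and the Cauchy for $n=1$. Call a prior asymptotically valid if its worst-case error is at most $\alpha+o(\alpha)$ as $\alpha\to0$. Its intervals then have width at least of order $\alpha^{-1/n}$. We show that Gerard's prior is asymptotically valid and attains this order for every $n$. Our main result is that every asymptotically valid prior with width exponent $1/n$, invariant or not, has worst-case error at least that of Gerard's prior at \emph{every} level. For normal data this optimal error is $\alpha+(c_n+o(1))\alpha^{1+4/n}$, with $c_n>0$ and $c_1=(\pi e/6)^2$, and at $\alpha=0.05$ it equals $1$ for all $n\geq11$. Validity at all small $\alpha$ thus forces a larger exponent in the normal family, and we attain it with any larger exponent. For $n=1$, under one more unimodality condition, the families that escape this cost are exactly those with a local form of the Cauchy's reciprocal symmetry.
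\end{abstract}

\section{Introduction}

Let $X=(X_1,\ldots,X_n)$ have density
\begin{align}
f_{\mu,\sigma}(x)=\prod_{i=1}^n\frac1\sigma\rho\left(\frac{x_i-\mu}{\sigma}\right),
\end{align}
where $\rho$ is a known symmetric density and both $\mu$ and $\sigma$ are unknown. Bounded confidence intervals for $\mu$ exist even when $n=1$, provided one first names a guess $A$ for $\mu$ \citep{abbott,blachman,edelman,wall,portnoy}. \citet{gerard} gave these intervals a Bayesian derivation. Write $h(\nu)=\nu\rho(\nu)$ and let $\tilde\nu$ maximize $h$. His improper prior is
\begin{align}
\label{eq:star}
\Pi_*:\qquad \mu\text{ has density }|\mu-A|^{-1},\qquad \sigma=|\mu-A|/\tilde\nu .
\end{align}
For $n=1$ he showed that its equal tailed credible interval has worst-case error $\alpha+\Oh(\alpha^2)$ as $\alpha\to0$ when $\rho$ is differentiable at $\tilde\nu$. In the Cauchy family the error is exactly $\alpha$ for $\alpha\leq1/2$. For $n\geq2$, his simulations at the 95\% level showed undercoverage. He left open whether another prior on $\nu=|\mu-A|/\sigma$ could restore validity.

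Can a different prior do better? Width has to be part of the question, because error can be lowered by widening the interval. We say that a prior has width exponent $\kappa$ if its intervals grow like $\alpha^{-\kappa}$ as $\alpha\to0$; the precise definition is \eqref{eq:kappa}. We call it asymptotically valid if its worst-case error is at most $\alpha+o(\alpha)$. Under the conditions of Section~\ref{sec:setup}, such a prior has $\kappa\geq1/n$, and $\Pi_*$ is asymptotically valid with $\kappa=1/n$ for every $n$. For comparison, the Student $t$-interval has exponent $1/(n-1)$.

We prove that, among all asymptotically valid priors with exponent $1/n$, the prior $\Pi_*$ has the smallest worst-case error at all levels simultaneously. A competitor may be any Borel measure on $(\mu,\sigma)$ with almost everywhere proper posterior. It need not be invariant or smooth, and it may involve any number of guesses. We then evaluate the bound. For one normal observation the best possible error is
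\begin{align}
\label{eq:five}
\alpha+\left(\frac{\pi e}{6}\right)^2\alpha^5+o(\alpha^5).
\end{align}
So, within this class, the exponent 2 in Gerard's remainder can be raised to 5 and no further. For $n$ normal observations the corresponding exponent is $1+4/n$. The failure that he saw at a fixed level is also shared by the whole class: for $n\geq11$, each of these priors gives a 95\% interval whose infimum coverage is zero.

How does this relate to earlier work? Probability matching is usually studied as $n\to\infty$ \citep{welch,datta}. The prior $\sigma^{-1}$ matches exactly in location-scale models \citep{diciccio}, but it needs $n\geq2$ and gives Student's exponent for normal data. \citet{muller} and \citet{duanmu} use fixed points to find priors that match at one prescribed level, on finite or compact parameter spaces. Here a single prior has to serve all small $\alpha$. The order $\alpha^{-1/n}$ is not new: \citet[Section~6.1]{wang} prove a minimax lower bound of that order for normal data. \citet{portnoy} reduces the minimax $n=1$ problem to invariant rules by the Hunt--Stein method. That reduction does not apply to our question, because a random rescaling of a credible interval need not be a credible interval. We do borrow its idea of averaging over scales, and use it to show that every competing prior has $\Pi_*$ as a scaling limit. We know of no earlier lower bound for matching as $\alpha\to0$.

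Section~\ref{sec:bound} states the lower bound and shows that its two hypotheses are needed. Section~\ref{sec:normal} evaluates it in the normal family, and Section~\ref{sec:one} does so for other families when $n=1$. Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{A lower bound over priors}
\label{sec:bound}

\subsection{Error and width}
\label{sec:setup}

The sample size $n\geq1$ is fixed, and we assume the following throughout.
\begin{enumerate}[label=(R)]
\item The density $\rho$ is continuous, positive, symmetric about $0$ and nonincreasing on $[0,\infty)$. For some $\delta>0$, $\rho(z)=\Oh(z^{-n-\delta})$ as $z\to\infty$. The function $h(\nu)=\nu\rho(\nu)$ has a unique maximizer $\tilde\nu$ on $[0,\infty)$.
\end{enumerate}
We write $h_*=h(\tilde\nu)$. The normal, Laplace and logistic densities satisfy (R) for every $n$. A Student density does so if it has more than $n-1$ degrees of freedom.

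A \emph{prior} is a nonzero Borel measure $\Pi$ on $\R\times(0,\infty)$ whose marginal $m(x)=\int f_{\mu,\sigma}(x)\dd\Pi$ is finite for almost every $x$. When $m(x)<\infty$, the equal tailed credible interval is
\begin{align}
\CI_\alpha(x)=\{u:\ \Pi(\mu\geq u\mid x)\geq\alpha/2\text{ and }\Pi(\mu\leq u\mid x)\geq\alpha/2\}.
\end{align}
If posterior quantiles are not unique, this is the largest version of the interval, and so the one with the smallest error. The \emph{worst-case error} and the \emph{width exponent} of $\Pi$ are
\begin{align}
\Err_\Pi(\alpha)&=\sup_{\mu,\sigma}\Pr\nolimits_{\mu,\sigma}(\mu\notin\CI_\alpha(X)),\\
\label{eq:kappa}
\kappa(\Pi)&=\inf_{x:\,m(x)<\infty}\ \limsup_{\alpha\to0}\frac{\log|\CI_\alpha(x)|}{\log(1/\alpha)},
\end{align}
where $|\cdot|$ denotes Lebesgue measure. Because of the infimum, a prior needs to give narrow intervals at only one sample to have a small exponent. We call $\Pi$ \emph{asymptotically valid} if $\limsup_{\alpha\to0}\Err_\Pi(\alpha)/\alpha\leq1$.

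Let $\Err_*$ be the worst-case error of $\Pi_*$, which does not depend on $A$. For $0\leq\gamma<n$, let $\Pi_\gamma$ be the prior \eqref{eq:star} with $|\mu-A|^{-1}$ replaced by $|\mu-A|^{\gamma-1}$.

\begin{theorem}
\label{thm:width}
Assume (R).
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $\Pi$ is asymptotically valid, then $\liminf_{\alpha\to0}\alpha^{1/n}|\CI_\alpha(x)|>0$ whenever $m(x)<\infty$. In particular, $\kappa(\Pi)\geq1/n$.
\item $\Err_*(\alpha)=\alpha+o(\alpha)$ and $\kappa(\Pi_*)=1/n$.
\item If $0<\gamma<n$, then $\kappa(\Pi_\gamma)=1/(n-\gamma)$ and $\Err_{\Pi_\gamma}(\alpha)\leq\alpha$ for all sufficiently small $\alpha$.
\end{enumerate}
\end{theorem}

Part (b) extends the asymptotic validity of $\Pi_*$ from $n=1$ to every $n$. It does not conflict with the simulations of \citet{gerard}, which hold $\alpha$ at $0.05$.

\subsection{The optimal prior}

The next theorem is our main result. It turns two assumptions about the limit $\alpha\to0$ into a conclusion at each fixed level.

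\begin{theorem}
\label{thm:main}
Assume (R).
\begin{enumerate}[label=(\alph*)]
\item If $\Pi$ is asymptotically valid and $\kappa(\Pi)=1/n$, then
\begin{align}
\Err_\Pi(\alpha)\geq\Err_*(\alpha)\quad\text{for every }\alpha\in(0,1).
\end{align}
\item Let $\bErr:(0,1)\to[0,1]$ satisfy $\limsup_{\alpha\to0}\bErr(\alpha)/\alpha\leq1$, and suppose $\bErr(\alpha)<\Err_*(\alpha)$ for at least one $\alpha$. Then there is an $\varepsilon>0$ such that every prior with $\Err_\Pi\leq\bErr$ has $\kappa(\Pi)\geq1/n+\varepsilon$.
\end{enumerate}
\end{theorem}

The proof compares three estimates. Take a long range of scales on which $\sup_\lambda\lambda|\{m>\lambda\}|$, restricted to samples of at most that scale, is nearly constant, and normalize this constant to 1.

First, a sample at which $m$ is large gives little posterior probability to distant values of $\mu$. To control the error at those values, the integral of the likelihood over each of $\{\mu\geq R\}$ and $\{\mu\leq-R\}$ must be at least about $h_*^nR^{-n}/2$. Second, a marginal with these level sets allows the prior only about $n$ units of mass per unit of log scale. Third, this much mass can produce those tails only if nearly all of it lies near the rays $|\mu|=\tilde\nu\sigma$, spread evenly in $\log|\mu|$. The constants leave no slack, so at most of these scales the prior is close to a multiple of $\Pi_*$.

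\begin{enumerate}[label=\textit{Note \arabic*.},wide=0pt]
\item By Theorem~\ref{thm:width}(c), the condition $\kappa(\Pi)=1/n$ cannot be replaced by $\kappa(\Pi)\leq1/n+\varepsilon$ for any fixed $\varepsilon>0$. Indeed, the proof shows that $\Err_{\Pi_\gamma}(\alpha)=o(\alpha)$.
\item Asymptotic validity cannot be dropped either. For one normal observation and a given small $\alpha_1$, moving $\tilde\nu$ slightly in \eqref{eq:star} keeps the exponent at 1 and makes the error at $\alpha_1$ equal to $\alpha_1<\Err_*(\alpha_1)$. The details are at the end of Appendix~\ref{app:values}.
\end{enumerate}

\section{The value of the bound}

\subsection{Optimal error: normal family}
\label{sec:normal}

For the normal density, $\tilde\nu=1$ and $h_*=(2\pi e)^{-1/2}$.

\begin{theorem}
\label{thm:normal}
Let $\rho$ be the standard normal density.
\begin{enumerate}[label=(\alph*),noitemsep]
\item As $\alpha\to0$, $\Err_*(\alpha)=\alpha+c_n\alpha^{1+4/n}+\Oh(\alpha^{1+5/n})$. The constant $c_n$, given in \eqref{eq:cn}, is positive, and $c_1=(\pi e/6)^2$.
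\item If $\alpha\geq5/(n\cdot1.24^n)$, then $\Err_*(\alpha)=1$. In particular, $\Err_*(0.05)=1$ for all $n\geq11$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:compare} sets \eqref{eq:five} beside the errors that \citet{gerard} computed numerically. The fifth power explains why they are so much closer to $\alpha$ than a quadratic remainder would suggest.

\begin{table}[htb]
\centering
\begin{tabular}{rcc}
\hline
$\alpha$ & $\Err_*(\alpha)$ & $\alpha+(\pi e/6)^2\alpha^5$\\
\hline
0.20 & 0.2009078 & 0.2006482\\
0.10 & 0.1000218 & 0.1000203\\
0.05 & 0.0500006 & 0.0500006\\
\hline
\end{tabular}
\caption{The optimal error for one normal observation. The middle column is taken from Table~1 of \citet{gerard}.}
\label{tab:compare}
\end{table}

The excess is tiny, but removing it changes the order of the width.

\begin{corollary}
\label{cor:gap}
Let $\rho$ be normal. For each $n\geq1$ and $\alpha_1\in(0,1)$ there is an $\varepsilon>0$ such that every prior with $\Err_\Pi(\alpha)\leq\alpha$ for all $\alpha\leq\alpha_1$ has $\kappa(\Pi)\geq1/n+\varepsilon$.
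\end{corollary}
\begin{proof}
Let $\bErr(\alpha)=\alpha$ for $\alpha\leq\alpha_1$ and $\bErr(\alpha)=1$ otherwise. Apply Theorems~\ref{thm:main}(b) and~\ref{thm:normal}(a).
\end{proof}

Confidence intervals that need not be credible intervals at their nominal level do not pay this cost. With $V=\sup_\alpha\Err_*(\alpha)/\alpha$, the interval $\CI_{\alpha/V}$ of $\Pi_*$ is valid at every level and has exponent $1/n$.

Corollary~\ref{cor:gap} also bears on Gerard's question. Take $A=0$, and give $\mu$ the density $|\mu|^{-1}$ and $\nu$ any independent proper distribution on $(0,\infty)$. Since $f_{\mu,\sigma}(x)\leq(2h_*/|\mu|)^n$ for $|\mu|\geq2\max_i|x_i|$, the posterior tails are $\Oh(R^{-n})$, so $\kappa\leq1/n$. Hence, for normal data, no such prior is valid at all small $\alpha$.

\subsection{Optimal error: one observation from other families}
\label{sec:one}

Why is the Cauchy interval exact? The answer depends on the shape of $h$ on a logarithmic axis. Let $\ell(v)=h(\tilde\nu e^v)$.

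\begin{theorem}
\label{thm:one}
Let $n=1$. Assume (R), and that $\ell$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item The following are equivalent.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Some prior with $\kappa(\Pi)=1$ has $\Err_\Pi(\alpha)\leq\alpha$ for all sufficiently small $\alpha$.
\item $\Err_*(\alpha)=\alpha$ for all sufficiently small $\alpha$.
\item $h(\tilde\nu s)=h(\tilde\nu/s)$ for all $s$ in a neighborhood of $1$.
\end{enumerate}
\item If $\ell$ is three times continuously differentiable near $0$ and $\ell''(0)<0$, then
\begin{align}
\label{eq:general5}
\Err_*(\alpha)=\alpha+\frac{\ell'''(0)^2}{1152\,|\ell''(0)|\,h_*^5}\,\alpha^5+o(\alpha^5).
\end{align}
\end{enumerate}
\end{theorem}

If $Z$ has density $\rho$, condition (iii) says that $|Z|/\tilde\nu$ and its reciprocal have the same density near 1. It holds for the Cauchy, and also for $\rho(z)=\frac12(1+|z|)^{-2}$. If $\rho$ is real analytic on $(0,\infty)$, then (iii) extends to all $s>0$ and gives $z^2\rho(z)\to\tilde\nu^2\rho(0)$ as $z\to\infty$. An analytic family can therefore satisfy (i) only if it has Cauchy tails.

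For the Student density with $d$ degrees of freedom, $\tilde\nu=1$ and the coefficient in \eqref{eq:general5} is
\[
\frac{d(d-1)^2}{144\,(d+1)^3\rho(1)^4},
\]
which vanishes only at $d=1$.

\section{Discussion}
\label{sec:disc}

Gerard chose \eqref{eq:star} by imposing invariance and then making the posterior tails as heavy as possible. Under (R), Theorem~\ref{thm:main} shows that nothing is lost by imposing invariance, so long as one asks for asymptotic validity and the smallest width exponent. For one normal observation, the resulting error is negligibly above $\alpha$ at the usual levels. For larger normal samples, the same two requirements force the 95\% interval to fail.

What remains open? The $\varepsilon$ in Corollary~\ref{cor:gap} comes from a compactness argument. Theorem~\ref{thm:width}(c) shows that it must tend to zero with $\alpha_1$, but we have not determined the rate. We have treated only equal tailed intervals. Condition (R) also excludes the uniform density, and densities for which $h$ has several maximizers.

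\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{The priors $\Pi_\gamma$}
\label{app:gamma}

\begin{proof}[Proof of Theorem~\ref{thm:width}(b) and (c)]
Take $A=0$, and let $q=f_{1,1/\tilde\nu}$ and $d=n-\gamma$. Since $f_{\mu,|\mu|/\tilde\nu}(x)=|\mu|^{-n}q(x/\mu)$, the posterior density of $t=1/\mu$ under $\Pi_\gamma$ is proportional to $|t|^{d-1}q(tx)$. Write $x=r\theta$ with $r>0$ and $\theta$ on the unit sphere. Let $\mathrm{d}\theta$ be surface measure, which is counting measure if $n=1$. Define
\begin{align}
\label{eq:H}
H(r,\theta)=\int_0^rs^{d-1}q(s\theta)\dd s,\qquad w(\theta)=H(\infty,\theta)+H(\infty,-\theta).
\end{align}
By (R), $q(y)=\Oh(\|y\|^{-n-\delta})$, so $H(\infty,\cdot)$ is finite, positive and continuous. The posterior is thus proper exactly when $x\neq0$, and
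\[
\Pi_\gamma(\mu\geq1\mid x)=\frac{H(r,\theta)}{w(\theta)},\qquad \Pi_\gamma(\pm\mu>0\mid x)=\frac{H(\infty,\pm\theta)}{w(\theta)}.
\]

Let $\alpha<2\min_\theta H(\infty,\theta)/w(\theta)$. Then $\CI_\alpha(x)$ always contains $0$. It misses $1$ exactly when $x$ lies in
\begin{align}
\label{eq:Omega}
\Omega_\alpha=\{r\theta:r<r_\alpha(\theta)\},\quad\text{where } H(r_\alpha(\theta),\theta)=\alpha w(\theta)/2.
\end{align}
Since $\CI_\alpha(cx)=c\,\CI_\alpha(x)$ for $c\neq0$, we obtain
\begin{align}
\label{eq:errgamma}
\CI_\alpha(r\theta)=\left[-\frac{r}{r_\alpha(-\theta)},\frac{r}{r_\alpha(\theta)}\right],\qquad
\Err_{\Pi_\gamma}(\alpha)=\sup_{\nu>0}\int_{\Omega_\alpha}f_{1,1/\nu}(x)\dd x.
\end{align}
As $\alpha\to0$, $r_\alpha(\theta)^d\sim d\,\alpha\,w(\theta)/(2q(0))$ uniformly in $\theta$. Hence $\kappa(\Pi_\gamma)=1/d$.

So far we have not used that $\tilde\nu$ maximizes $h$. If $\max_i|x_i|\leq\eta<1$, then for every $\nu$,
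\[
f_{1,1/\nu}(x)\leq[\nu\rho(\nu(1-\eta))]^n\leq(1-\eta)^{-n}h_*^n=(1-\eta)^{-n}q(0).
\]
As $\Omega_\alpha$ shrinks to the origin, it follows that $\Err_{\Pi_\gamma}(\alpha)=(1+o(1))\int_{\Omega_\alpha}q$. If $\gamma>0$, this is $\Oh(\alpha^{n/d})=o(\alpha)$. If $\gamma=0$, polar coordinates give
\begin{align}
\label{eq:exactalpha}
\int_{\Omega_\alpha}q=\int H(r_\alpha(\theta),\theta)\dd\theta=\frac\alpha2\int w(\theta)\dd\theta=\alpha,
\end{align}
which proves (b).
\end{proof}

\section{Estimates for a general prior}
\label{app:lemmas}

In this appendix and the next, $\bErr:(0,1)\to[0,1]$ is fixed and satisfies $\limsup_{\alpha\to0}\bErr(\alpha)/\alpha\leq1$. We set $\bErr=1$ on $[1,\infty)$. The letter $C$ denotes constants that depend only on $\rho$, $n$ and $\bErr$. In particular, $\bErr(\alpha)\leq C\alpha$ for all $\alpha>0$.

Let $Q(r)=[-r,r]^n$. For a prior $\Pi$ with marginal $m$, a Borel set $E\subset\R^n$ and $R>0$, define
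\[
\|m\|_E=\sup_{\lambda>0}\lambda\,|\{x\in E:m(x)>\lambda\}|,\qquad K(r)=\|m\|_{Q(r)},\qquad
T^\pm(R,x)=\int_{\pm\mu\geq R}f_{\mu,\sigma}(x)\dd\Pi .
\]
Since $m>0$, we have $\|m\|_E>0$ whenever $|E|>0$. The first lemma is the only place where coverage is used to constrain the prior.

\begin{lemma}
\label{lem:error}
Suppose $\Err_\Pi\leq\bErr$. Fix a sign, and suppose $T^\pm(R,\cdot)\leq\tau$ on $E$, where $\tau>0$. Then for all $\lambda,\sigma>0$,
\begin{align}
\label{eq:basic}
\Pr\nolimits_{\pm R,\sigma}(X\in E,\ m(X)>\lambda)\leq\bErr(2\tau/\lambda).
\end{align}
If also $E\subset Q(R)$, then $\|m\|_E\leq CR^n\tau$.
\end{lemma}
\begin{proof}
For \eqref{eq:basic} we may assume $\alpha=2\tau/\lambda<1$. If $x\in E$ and $\lambda<m(x)<\infty$, then $\Pi(\pm\mu\geq R\mid x)<\alpha/2$, so $\pm R\notin\CI_\alpha(x)$. This proves \eqref{eq:basic}. For the last claim, take $\sigma=R$ and use $f_{\pm R,R}\geq R^{-n}\rho(2)^n$ on $Q(R)$.
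\end{proof}

Next we bound the mass of the prior in terms of its marginal.

\begin{lemma}
\label{lem:mass}
If $U$ is a compact interval and $0<s\leq|U|$, then
\[
\Pi(U\times[s,2s])\leq C\,\|m\|_{U^n}\,(1+\log(|U|/s)).
\]
\end{lemma}
\begin{proof}
Cut $U$ into $N=\lceil|U|/s\rceil$ equal intervals $U_j$, whose lengths lie in $[s/2,s]$. Put $w_j=\Pi(U_j\times[s,2s])$. On the cube $U_j^n$ we have $m\geq w_j(2s)^{-n}\rho(1)^n$. These cubes have disjoint interiors, and each has volume at least $(s/2)^n$. So the $j$th largest of the $w_j$ is at most $(4/\rho(1))^n\|m\|_{U^n}/j$. Sum over $j\leq N$.
\end{proof}

We now bound the tails in terms of the marginal. The set $\{|\mu|\geq R\}$ is covered by the blocks
\[
S_{ij}(R)=\{2^iR\leq|\mu|\leq2^{i+1}R,\ \ 2^{i+j}R\leq\sigma\leq2^{i+j+1}R\},\qquad i\geq0,\ j\in\mathbb{Z}.
\]
Write $j^+=\max(j,0)$ and $j^-=\max(-j,0)$. The numbers $\omega_{ij}=2^{-(i+j^+)/2}(1+j^-)2^{-\delta j^-}$ have a finite sum.

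\begin{lemma}
\label{lem:blocks}
Let $r_0>0$ and $0<\varepsilon\leq1/2$. Suppose $\|m\|_{[r_0,r]^n}$ and $\|m\|_{[-r,-r_0]^n}$ are at most $Br^\varepsilon$ for all $r\geq r_0$. Then for $R\geq r_0$,
\begin{align}
\label{eq:blockmass}
\Pi(S_{ij}(R))&\leq CBR^\varepsilon\,2^{(i+j^+)/2}(1+j^-),\\
\label{eq:blocktail}
\sup_{x\in Q(R/2)}R^n\int_{S_{ij}(R)}f_{\mu,\sigma}(x)\dd\Pi&\leq CBR^\varepsilon\,\omega_{ij}.
\end{align}
\end{lemma}
\begin{proof}
Let $r=2^iR$ and $s=2^jr$. Lemma~\ref{lem:mass}, applied to $U=[r,r+\max(r,s)]$ and to $-U$, gives \eqref{eq:blockmass}. If $(\mu,\sigma)\in S_{ij}(R)$ and $x\in Q(R/2)$, each coordinate of $x$ is at distance at least $r/2$ from $\mu$. By (R), $h$ is bounded and $h(\nu)\leq C\min(\nu,\nu^{-\delta})$. Therefore
\[
R^nf_{\mu,\sigma}(x)\leq R^ns^{-n}\rho\left(\frac{r}{4s}\right)^n=\left(\frac{4R}{r}\right)^nh(2^{-j-2})^n\leq C\,2^{-i-j^+-\delta j^-}.
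\]
Multiplying by \eqref{eq:blockmass} gives \eqref{eq:blocktail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}(a)]
Suppose $\Err_\Pi\leq\bErr$; here we may take $\bErr=\Err_\Pi$. Let $m(x_0)<\infty$, $r_0=\|x_0\|_\infty+1$ and $R\geq r_0$. If $x\in[r_0,R]^n$ and $\mu\leq-R$, each coordinate of $x$ is farther from $\mu$ than the same coordinate of $x_0$. Hence $T^-(R,x)\leq T^-(R,x_0)$. Lemma~\ref{lem:error} and the mirror image of this argument give
\begin{align}
\label{eq:orthant}
\|m\|_{[r_0,R]^n}\leq CR^nT^-(R,x_0),\qquad \|m\|_{[-R,-r_0]^n}\leq CR^nT^+(R,x_0).
\end{align}
For $R\geq r_0+1$ the left sides are bounded away from zero. So there is a $c>0$ such that both posterior tails at $x_0$ are at least $cR^{-n}$. Thus $[-R,R]\subset\CI_\alpha(x_0)$ when $R=(2c/\alpha)^{1/n}$ and $\alpha$ is small.
\end{proof}

The last lemma shows that narrow intervals at one sample control the whole marginal.

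\begin{lemma}
\label{lem:growth}
Let $0<\varepsilon\leq1/2$. If $\Err_\Pi\leq\bErr$ and $\kappa(\Pi)<1/(n-\varepsilon)$, then $\sup_{r\geq1}r^{-\varepsilon}K(r)<\infty$.
\end{lemma}
\begin{proof}
In this proof, implied constants may depend on $\Pi$. Choose $x_0$ with $m(x_0)<\infty$ and $|\CI_\alpha(x_0)|=o(\alpha^{-1/(n-\varepsilon)})$. For $\alpha=R^{\varepsilon-n}$, this interval has length $o(R)$ and contains a fixed posterior median. It therefore lies in $(-R,R)$ for large $R$, so $T^\pm(R,x_0)=\Oh(R^{\varepsilon-n})$.

By \eqref{eq:orthant}, the hypothesis of Lemma~\ref{lem:blocks} holds for some $B$. Summing \eqref{eq:blocktail} gives $T^+(R,x)=\Oh(R^{\varepsilon-n})$ uniformly in $x\in Q(R/2)$. Lemma~\ref{lem:error} now yields $K(R/2)=\Oh(R^\varepsilon)$. Since $K$ is nondecreasing, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Part (a) follows from (b) on taking $\bErr=\Err_\Pi$. To prove (b), suppose that for each integer $k\geq2$ there is a prior with error at most $\bErr$ and exponent less than $1/(n-1/k)$. We must show that $\bErr\geq\Err_*$ everywhere. We take $A=0$ in $\Pi_*$, and limits are as $k\to\infty$.

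We use the following form of Scheff\'e's lemma. Suppose $u_k\geq0$, $u\geq0$ is integrable, $\liminf u_k\geq u$ almost everywhere, and $\limsup\int u_k\leq\int u$. Then $u_k\to u$ in $L^1$. Indeed, $|u_k-u|=u_k-u+2(u-u_k)^+$, and dominated convergence applies to the last term.

\paragraph{Step 1: normalization.}
Multiplying a prior by a positive constant does not change its error function. Neither does taking its image under $(\mu,\sigma)\mapsto(\mu/a,\sigma/a)$, which we call shrinking by $a>0$. Shrinking replaces $m(x)$ by $a^nm(ax)$, and so replaces $K(r)$ by $K(ar)$.

By Lemma~\ref{lem:growth}, the $k$th prior has $0<\sup_{r\geq1}r^{-1/k}K(r)<\infty$. Choose $a\geq1$ attaining this supremum up to a factor $1+1/k$. This is the device of P\'olya peaks \citep{bingham}. Shrink the prior by $a$ and divide it by $K(a)$. The result is a prior $\Pi_k$, with associated $m_k$, $K_k$ and $T_k^\pm$, such that
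\begin{align}
\label{eq:normalized}
\Err_{\Pi_k}\leq\bErr,\qquad K_k(1)=1,\qquad K_k(r)\leq(1+1/k)\,r^{1/k}\quad(r\geq1).
\end{align}
Lemma~\ref{lem:blocks} applies to $\Pi_k$ with $r_0=1$, $B=2$ and $\varepsilon=1/k$. For $1\leq R\leq k$ we have $BR^\varepsilon\leq4$, so the bounds \eqref{eq:blockmass} and \eqref{eq:blocktail} are uniform in $k$ and in such $R$. In particular,
\begin{align}
\label{eq:g}
g_k^\pm(R):=R^nT_k^\pm(R,0)=\int_{\pm\mu\geq R}\left(\frac{R}{|\mu|}\right)^nh\left(\frac{|\mu|}{\sigma}\right)^n\dd\Pi_k\leq C\qquad(1\leq R\leq k).
\end{align}

\paragraph{Step 2: the tails must be heavy.}
We claim that, for both signs and every $\xi\in(0,1)$,
\begin{align}
\label{eq:heavy}
\liminf g_k^\pm(k^\xi)\geq h_*^n/2.
\end{align}
Put $R=k^\xi$. We have $R^nf_{\mu,\sigma}(x)=f_{\mu/R,\sigma/R}(x/R)$. So, on each fixed block $S_{ij}(R)$, the difference $R^n|f_{\mu,\sigma}(x)-f_{\mu,\sigma}(0)|$ tends to zero uniformly over the block and over $x\in Q(1)$. Each block has bounded mass by \eqref{eq:blockmass}. The blocks with large $i+|j|$ contribute uniformly little by \eqref{eq:blocktail}. Hence there are positive $\eta_k\to0$ with
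\[
\sup_{x\in Q(1)}T_k^\pm(R,x)\leq\tau_k:=R^{-n}(g_k^\pm(R)+\eta_k).
\]

Since $K_k(1)=1$, we can choose $\lambda_k$ so that $E_k=\{x\in Q(1):m_k(x)>\lambda_k\}$ satisfies $\lambda_k|E_k|\geq1-1/k$. Then $\lambda_k\geq2^{-n-1}$, so $\tau_k/\lambda_k\to0$. Uniformly on $Q(1)$, $f_{\pm R,R/\tilde\nu}=R^{-n}(h_*^n+o(1))$. Inequality \eqref{eq:basic} with $\sigma=R/\tilde\nu$ therefore gives
\[
R^{-n}(h_*^n+o(1))\,|E_k|\leq\bErr(2\tau_k/\lambda_k)\leq(1+o(1))\,2\tau_k/\lambda_k .
\]
Multiplying by $R^n\lambda_k/2$ proves \eqref{eq:heavy}.

\paragraph{Step 3: the mass is limited.}
Let $G_k=[-k,k]\times[1,k]$. By Lemma~\ref{lem:mass} and \eqref{eq:normalized}, for every $x$,
\[
\int_{G_k}f_{\mu,\sigma}(x)\dd\Pi_k\leq\rho(0)^n\sum_{j:\,1\leq2^j\leq k}2^{-jn}\,\Pi_k([-k,k]\times[2^j,2^{j+1}])\leq C\log k=:B_k.
\]
The left side is thus at most $\min(m_k(x),B_k)$. Put $r=k\log k$, so that $K_k(r)\to1$. For large $k$,
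\begin{align}
\label{eq:budget}
\begin{split}
\int_{Q(r)}\min(m_k,B_k)\dd x&\leq\int_0^{B_k}\min\left\{(2r)^n,\frac{K_k(r)}{\lambda}\right\}\dd\lambda\\
&\leq2^n+K_k(r)\log(B_kr^n)=(n+o(1))\log k.
\end{split}
\end{align}
Also, $\Pr_{\mu,\sigma}(X\in Q(r))\to1$ uniformly over $G_k$. By Fubini's theorem,
\begin{align}
\label{eq:masslimit}
\Pi_k(G_k)\leq(n+o(1))\log k.
\end{align}

\paragraph{Step 4: both estimates are tight.}
For fixed $\xi\in(0,1)$, each fixed block $S_{ij}(k^\xi)$ eventually lies in $G_k$. By \eqref{eq:blocktail}, the part of $g_k^\pm(k^\xi)$ coming from outside $G_k$ is bounded and tends to zero. Its integral over $\xi$ is thus $o(1)$. For the part from $G_k$, we use \eqref{eq:g} and $\int_0^{|\mu|}(R/|\mu|)^n\dd R/R=1/n$. Together with \eqref{eq:heavy}, Fatou's lemma and \eqref{eq:masslimit}, this gives
\begin{align}
\label{eq:chain}
\begin{split}
h_*^n-o(1)\leq\int_0^1(g_k^++g_k^-)(k^\xi)\dd\xi
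&\leq\frac{1}{n\log k}\int_{G_k}h(|\mu|/\sigma)^n\dd\Pi_k+o(1)\\
&\leq\frac{h_*^n\,\Pi_k(G_k)}{n\log k}+o(1)\leq h_*^n+o(1).
\end{split}
\end{align}
Every term of \eqref{eq:chain} therefore tends to $h_*^n$. Define a measure on $(0,\infty)$ by
\[
\Delta_k(U)=\sum_\pm\int_{U\cap[1,k]}\left|g_k^\pm(R)-\frac{h_*^n}{2}\right|\frac{\mathrm{d}R}{R}
+\int_{G_k\cap\{\sigma\in U\}}\left[h_*^n-h(|\mu|/\sigma)^n\right]\dd\Pi_k .
\]
Its total mass is $o(\log k)$. For the second term this follows from \eqref{eq:chain}. For the first it follows from \eqref{eq:heavy}, \eqref{eq:chain} and Scheff\'e's lemma on $\{+,-\}\times(0,1)$.

For each integer $L\geq2$, Fubini's theorem now gives
\[
\int_0^1\Delta_k([k^\xi/L,\,Lk^\xi])\dd\xi\leq\frac{2\log L}{\log k}\,\Delta_k((0,\infty))\to0.
\]
By a diagonal argument we pass to a subsequence along which, for almost every $\xi$,
\begin{align}
\label{eq:good}
\Delta_k([k^\xi/L,\,Lk^\xi])\to0\quad\text{for every }L.
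\end{align}

\paragraph{Step 5: the priors converge.}
Fix $\xi\in(0,1)$ satisfying \eqref{eq:good}, and let $\Lambda_{k,\xi}$ be $\Pi_k$ shrunk by $k^\xi$. By Lemma~\ref{lem:mass} and \eqref{eq:normalized}, these measures are uniformly bounded on each compact subset of $\R\times(0,\infty)$. So every subsequence has a further subsequence with a vague limit $\Lambda$.

The second term of $\Delta_k$ and the uniqueness of $\tilde\nu$ show that $\Lambda$ is concentrated on $\{|\mu|=\tilde\nu\sigma\}$. Let $r>0$ satisfy $\Lambda(|\mu|=r)=0$, which excludes only countably many $r$. By vague convergence and the summable bound \eqref{eq:blocktail} at $R=rk^\xi$,
\[
g_k^\pm(rk^\xi)=\int_{\pm\mu\geq r}\left(\frac r{|\mu|}\right)^nh\left(\frac{|\mu|}\sigma\right)^n\dd\Lambda_{k,\xi}\ \longrightarrow\ h_*^n\,r^n\int_{\pm\mu\geq r}|\mu|^{-n}\dd\Lambda .
\]
The first term of $\Delta_k$ shows that this limit is $h_*^n/2$ for almost every $r$. By monotonicity, $\int_{\pm\mu\geq r}|\mu|^{-n}\dd\Lambda=r^{-n}/2$ for all $r>0$. Thus $\mu$ has density $\frac n2|\mu|^{-1}$ under $\Lambda$. The limit does not depend on the further subsequence, so
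\[
\Lambda_{k,\xi}\to\Lambda=\tfrac n2\,\Pi_*\quad\text{vaguely}.
\]
In particular, for every $x$ and every open set $O$ of parameters,
\begin{align}
\label{eq:lsc}
\liminf\int_Of_{\mu,\sigma}(x)\dd\Lambda_{k,\xi}\geq\int_Of_{\mu,\sigma}(x)\dd\Lambda .
\end{align}

\paragraph{Step 6: the posteriors converge.}
Vague convergence alone would allow posterior mass to escape, for example toward $\sigma=0$. We exclude this with \eqref{eq:budget}. Let $m_{k,\xi}(x)=k^{n\xi}m_k(k^\xi x)$ and $m_\Lambda$ be the marginals of $\Lambda_{k,\xi}$ and $\Lambda$. Put $u_k(\xi,x)=\min\{m_{k,\xi}(x),k^{n\xi}B_k\}$ and $\mathcal{A}_L=\{x:1/L\leq\|x\|_\infty\leq L\}$.

By \eqref{eq:lsc}, $\liminf u_k(\xi,x)\geq m_\Lambda(x)$ for almost every $(\xi,x)$. A change of variables and \eqref{eq:budget} give
\[
\int_0^1\int_{\mathcal{A}_L}u_k\dd x\dd\xi\leq\frac{2\log L}{\log k}\int_{Q(Lk)}\min(m_k,B_k)\dd x\leq2n\log L+o(1).
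\]
On the other hand, if $Y$ has density $f_{1,1/\tilde\nu}$, then
\[
\int_{\mathcal{A}_L}m_\Lambda\dd x=\frac n2\int_\R\Pr\left(1/L\leq|\mu|\,\|Y\|_\infty\leq L\right)\frac{\mathrm{d}\mu}{|\mu|}=2n\log L .
\]
By Scheff\'e's lemma, $u_k\to m_\Lambda$ in $L^1((0,1)\times\mathcal{A}_L)$ for every $L$. Pass to a subsequence that converges almost everywhere. Since $k^{n\xi}B_k\to\infty$, we can then fix a $\xi$ satisfying \eqref{eq:good} for which $m_{k,\xi}(x)\to m_\Lambda(x)\in(0,\infty)$ for almost every $x$.

Fix $\alpha\in(0,1)$ and a parameter $(\mu_0,\sigma_0)$. Apply \eqref{eq:lsc} to $O=\{\mu<\mu_0\}$, divide by the marginals, and take complements. For almost every $x$,
\[
\limsup\Lambda_{k,\xi}(\mu\geq\mu_0\mid x)\leq\Pi_*(\mu\geq\mu_0\mid x),
\]
and the same holds for $\{\mu\leq\mu_0\}$. An interval misses $\mu_0$ when one of these two posterior probabilities is strictly below $\alpha/2$. So if the interval of $\Pi_*$ misses $\mu_0$ at such an $x$, then the interval of $\Lambda_{k,\xi}$ misses it for all large $k$.

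Each $\Lambda_{k,\xi}$ has error at most $\bErr$. By Fatou's lemma, the interval of $\Pi_*$ misses $\mu_0$ with $\Pr_{\mu_0,\sigma_0}$-probability at most $\bErr(\alpha)$. Taking the supremum over $(\mu_0,\sigma_0)$ gives $\Err_*(\alpha)\leq\bErr(\alpha)$. \qed

\section{Evaluating the optimal error}
\label{app:values}

We use the notation of Appendix~\ref{app:gamma}, with $\gamma=0$.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
(a) Let $\chi=\chi(\theta)=\sum_i\theta_i$ and $D(x)=\sum_i(x_i-1)^2-n$. Then $D(s\theta)=s^2-2\chi s$ and $q=h_*^ne^{-D/2}$. Let $\mathrm{E}_\alpha$ be expectation under $q$ conditional on $\Omega_\alpha$. Put $\bar D=\mathrm{E}_\alpha D$ and $\eta=\sup_{\Omega_\alpha}|D|=\Oh(\alpha^{1/n})$. Writing $\nu^2=1+u$ in \eqref{eq:errgamma} and using \eqref{eq:exactalpha},
\[
\frac{\Err_*(\alpha)}{\alpha}=\sup_{u>-1}\mathrm{E}_\alpha\left[(1+u)^{n/2}e^{-u(n+D)/2}\right].
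\]
The integrand increases in $u$ up to $-D/(n+D)$ and then decreases. So when $\eta\leq1/2$ we may restrict to $|u|\leq2\eta$. There, $\log\mathrm{E}_\alpha e^{-uD/2}=-u\bar D/2+\Oh(u^2\eta^2)$, and the logarithm of the displayed expectation is
\[
-\frac{nu^2}{4}(1+\Oh(\eta))-\frac{u\bar D}{2}.
\]
The point $u=-\bar D/n$ lies in the allowed range. Maximizing gives
\begin{align}
\label{eq:Dbar}
\frac{\Err_*(\alpha)}{\alpha}=1+\frac{\bar D^2}{4n}(1+\Oh(\eta)).
\end{align}

It remains to expand $\bar D$. Define $v=v(\theta)>0$ by $h_*^nv^n/n=\alpha w(\theta)/2$, so that $v$ is even in $\theta$. Uniformly in $\theta$,
\[
H(r,\theta)=h_*^n\left[\frac{r^n}n+\frac{\chi r^{n+1}}{n+1}+\Oh(r^{n+2})\right],\quad\text{so}\quad
r_\alpha(\theta)=v-\frac{\chi v^2}{n+1}+\Oh(v^3).
\]
With $r=r_\alpha(\theta)$, it follows that
\begin{align*}
h_*^{-n}\int_0^rD(s\theta)\,q(s\theta)\,s^{n-1}\dd s
&=-\frac{2\chi r^{n+1}}{n+1}+\frac{(1-2\chi^2)r^{n+2}}{n+2}+\Oh(r^{n+3})\\
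&=-\frac{2\chi v^{n+1}}{n+1}+\left(1+\frac{2\chi^2}{n+1}\right)\frac{v^{n+2}}{n+2}+\Oh(v^{n+3}).
\end{align*}
The first term is odd in $\theta$ and integrates to zero. Since $h_*^{-2}=2\pi e$, we get $\bar D=\beta_n\alpha^{2/n}+\Oh(\alpha^{3/n})$. By \eqref{eq:Dbar}, part (a) then holds with
\begin{align}
\label{eq:cn}
c_n=\frac{\beta_n^2}{4n},\qquad
\beta_n=\frac{2\pi e}{n+2}\int\left(1+\frac{2\chi(\theta)^2}{n+1}\right)\left(\frac{n\,w(\theta)}2\right)^{1+2/n}\mathrm{d}\theta>0 .
\end{align}
For $n=1$ we have $w=1$ and $\chi^2=1$ at both points $\theta=\pm1$. So $\beta_1=\pi e/3$ and $c_1=(\pi e/6)^2$.

(b) At $x=(1,\ldots,1)$, the posterior density of $t=1/\mu$ is proportional to $|t|^{n-1}e^{-n(t-1)^2/2}$. The integral of this function over $(0,1]$ is at most $1/n$. The function $te^{-(t-1)^2/2}$ is log-concave on $(0,\infty)$ and exceeds $1.24$ at both $t=1.3$ and $t=1.95$. So the integral over $[1.3,1.95]$ is at least $1.24^n\log1.5>0.4\cdot1.24^n$. Hence
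\[
\Pi_*(\mu\geq1\mid x)<\frac{2.5}{n\cdot1.24^n}\leq\frac\alpha2 .
\]
By continuity, $1\notin\CI_\alpha(x)$ throughout a neighborhood of $(1,\ldots,1)$. That neighborhood has $\Pr_{1,\sigma}$-probability tending to 1 as $\sigma\to0$. Finally, $11\cdot1.24^{11}>100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $F$ be the distribution function of $\rho$, and let $\alpha<2(1-F(\tilde\nu))$. By \eqref{eq:Omega}, up to a null set $\Omega_\alpha=\{x:a<\tilde\nu(1-x)<b\}$, where $F(a)=F(\tilde\nu)-\alpha/2$ and $F(b)=F(\tilde\nu)+\alpha/2$. So \eqref{eq:errgamma} becomes
\begin{align}
\label{eq:onedim}
\Err_*(\alpha)=\sup_{s>0}\,[F(sb)-F(sa)].
\end{align}
This is the standard coverage formula for invariant intervals \citep{blachman,portnoy}. For small $\alpha$ we have $a>0$. Put $v_-=\log(a/\tilde\nu)$ and $v_+=\log(b/\tilde\nu)$. Then
\begin{align}
\label{eq:window}
\int_{v_-}^0\ell=\int_0^{v_+}\ell=\frac\alpha2,\qquad \Err_*(\alpha)=\sup_{u\in\R}\int_{v_-+u}^{v_++u}\ell\ \geq\ \alpha.
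\end{align}

(a) Statement (i) implies (ii) by Theorem~\ref{thm:main}(a) and \eqref{eq:window}. Statement (ii) implies (i) by Theorem~\ref{thm:width}(b).

Suppose (ii) holds. Then $u=0$ is a maximizer in \eqref{eq:window}, so $\ell(v_+)=\ell(v_-)$ for all small $\alpha$. Since $\mathrm{d}v_\pm/\mathrm{d}\alpha=\pm1/(2\ell(v_\pm))$, the sum $v_++v_-$ is constant, and its limit at $\alpha=0$ is zero. Thus $\ell$ is even near $0$, which is (iii).

Conversely, (iii) gives $v_-=-v_+$ and $\ell(v_-)=\ell(v_+)$ for small $\alpha$. By unimodality, $\ell$ is at least this common value on $[v_-,v_+]$ and at most this value elsewhere. So no translate of the interval has a larger integral, which is (ii).

(b) Write $[v_-,v_+]=[c-t,c+t]$ and $W(u)=\int_{u-t}^{u+t}\ell$. Then $W(c)=\alpha$ and $t\sim\alpha/(2h_*)$. Because $\ell'(0)=0$, we have $\ell(v)-\ell(-v)=\ell'''(0)v^3/3+o(v^3)$. The equal masses in \eqref{eq:window} therefore force $c=\Oh(t^4)$, and
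\[
W'(c)=\tfrac13\ell'''(0)\,t^3+o(t^3),\qquad W''(u)=2t(\ell''(0)+o(1))\quad\text{uniformly for }|u|\leq t .
\]
By unimodality, $W$ attains its maximum in $[-t,t]$. Taylor's theorem about $c$ gives
\[
\Err_*(\alpha)-\alpha=\frac{W'(c)^2}{4t|\ell''(0)|}(1+o(1))=\frac{\ell'''(0)^2}{36|\ell''(0)|}\,t^5+o(t^5),
\]
which is \eqref{eq:general5}.
\end{proof}

\paragraph{Details for Note 2.}
Let $\rho$ be normal, $n=1$ and $\alpha_1<1/2$. By continuity there are $0<a<1<b$ with $h(a)=h(b)$ and $F(b)-F(a)=\alpha_1$. Define $\nu_1$ by $F(\nu_1)=[F(a)+F(b)]/2$, and use $\nu_1$ in place of $\tilde\nu$ in \eqref{eq:star}. The derivations of the width exponent and of \eqref{eq:onedim} did not use the maximizing property of $\tilde\nu$. So the new prior has exponent 1, and its error at $\alpha_1$ is $\sup_s\int_{sa}^{sb}h(z)\dd z/z$. Since $h$ is unimodal and $h(a)=h(b)$, this supremum is attained at $s=1$ and equals $\alpha_1$. By Theorem~\ref{thm:normal}(a), this is less than $\Err_*(\alpha_1)$ when $\alpha_1$ is small.

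\end{document}
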